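# Beyond Covering Arguments: Short Proofs of Sensitivity and Per-Query Sample Bounds for Diffusion Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of *Beyond Embeddings* compares two ways of conditioning a diffusion retriever on a hard family with $|\mathcal D|=2m$ documents. Query embeddings of bounded diameter in $\mathbb R^d$ force a Lipschitz constant $\Omega(m^{2/d})$, while token conditioning is said to need only $O(\log|\mathcal D|)$ samples. We give short proofs at noise levels bounded away from zero. The embedding bound follows, as stated, from one coordinate of the exact score. For tokens, we count how often each relevant document is drawn. With $O(\log|\mathcal D|)$ draws per query, every network with small noise-averaged excess training loss has small risk. This needs no covering argument, Lipschitz assumption or generalization theorem. If the noise is also sampled and the loss is bounded, a standard argument gives the original risk inequality, with its Rademacher term. The original statement does not say whether samples are counted per query or in total. We show that the reading "in total, with no assumption on the Rademacher term" is false.

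## 1. Introduction

A diffusion retriever answers a query by denoising a random vector toward a relevant document. The query reaches its score network either as one vector or as a sequence of tokens. *Beyond Embeddings* (Anonymous, n.d.), which we call BE, argues that these choices scale very differently. Its main result has two halves: a sensitivity lower bound for embeddings (BE Theorem A.1) and a logarithmic sample bound for tokens (BE Theorem A.3).

BE derives the first half from approximations to the score of a well-separated mixture. It derives the second from an intermediate result, BE Theorem A.2, which uses a net, Voronoi cells, two Lipschitz interpolations and a cited generalization theorem. Both routes can be shortened, because each query has only four relevant documents. This paper makes three contributions.

- **An exact sensitivity bound.** For one-hot documents and any fixed noise level, a single coordinate of the score distinguishes any two queries. Together with the usual packing bound, this proves both claims of BE Theorem A.1 (Theorem 1).

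- **A sample bound by counting.** With a noise floor and the noise-averaged loss, $O(\log|\mathcal D|)$ draws per query control the risk of all networks at once, in terms of their excess training loss (Theorem 2). The only outside tool is Hoeffding's inequality.

- **The other readings of the statement.** For sampled noise and bounded loss, we obtain BE's risk inequality without its interpolation term (Theorem 3). We also show that $\Omega(|\mathcal D|^2)$ samples are needed in total if the assignment of token sequences to queries is arbitrary and unknown (Proposition 4).

Formal statements and complete proofs are in Appendix A.

## 2. Related Work

**Capacity of retrieval representations** Weller et al. (2025) use sphere packing to bound the dimension needed to retrieve every $k$-subset with a margin. Bangachev et al. (2026) study dimension and margin further. Jayaram (2026) and Agarwal et al. (2026) separate single-vector from multi-vector representations. These results concern similarity scores rather than score fields. Our packing step is the classical one, used by both Weller et al. and BE, and the hard family is BE's. We know of no proof of BE's theorem other than its own.

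**Generalization in score matching** Equation (1) below is Tweedie's formula (Efron, 2011), and (2) is the denoising identity of Vincent (2011). Block et al. (2020) bound score error through Rademacher complexity. Our Theorem 3 is the textbook form of that method (Bartlett & Mendelson, 2002; Maurer, 2016), and we claim no new technique there.

The closest result to Theorem 2 is due to Li et al. (2024). They bound the error of the exact minimizer of the noise-averaged loss, with no complexity term. Their bound covers general data of bounded support. It is exponential in the squared radius and linear in the inverse failure probability, so a union bound over queries would not give a logarithm. The last step of our proof is the familiar "basic inequality" of least squares (van de Geer, 2000).

## 3. Framework for Analyzing the Hard Family

### 3.1. Queries and Score Fields

Let $m\ge4$. The corpus $\mathcal D$ has $2m$ documents, with vectors $u_1,\dots,u_{2m}\in\mathbb R^n$. A query is a pair $q=\{i,j\}\subset[m]$, with relevance set $\mathcal S_q=\{2i-1,2i,2j-1,2j\}$. There are $N=\binom m2$ queries. The documents are *one-hot* if $u_k=e_k\in\mathbb R^{2m}$. These are the vertices of the selection simplex in BE Section 4.1.

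Given $q$, draw independently a uniform $k\in\mathcal S_q$, a time $t$ from a fixed law, and $z\sim\mathcal N(0,I_n)$. Put
$$x=a_tu_k+\sigma_tz,\qquad \xi=-z/\sigma_t,$$
where $0\le a_t\le1$ and $\sigma_t\ge\sigma>0$. A *fixed noise level* means $a_t=1$ and $\sigma_t=\sigma$. Write $\mathbb E_q$ for expectation under this law.

Let $w_l=\Pr(k=l\mid x,t,q)$. Differentiating the logarithm of the Gaussian mixture density gives the true score:
$$s^*(x,t;q)=\frac{a_t\sum_lw_lu_l-x}{\sigma_t^2}=\mathbb E_q[\xi\mid x,t].\tag{1}$$

### 3.2. Risk and Training Loss

A *network* is any measurable field $s(x,t;q)$ whose *risk* $R_q(s)=\mathbb E_q\|s-s^*\|^2$ is finite for each $q$. Set $\Delta=s-s^*$ and $\rho=\xi-s^*$. The excess denoising loss of $s$ on one sample is
$$g_s=\|s-\xi\|^2-\|s^*-\xi\|^2=\|\Delta\|^2-2\langle\Delta,\rho\rangle .$$
For fixed $q$, the vector $\Delta$ is a function of $(x,t)$, so (1) gives
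$$\mathbb E_q\langle\Delta,\rho\rangle=0,\qquad \mathbb E_q\,g_s=R_q(s).\tag{2}$$

There are two standard ways to form the excess training loss from $T$ samples:
$$\gamma_q(s)=\frac1T\sum_{i=1}^T\mathbb E_q[g_s\mid k=k_i],\qquad \hat\gamma(s)=\frac1T\sum_{i=1}^Tg_s(q_i,k_i,t_i,z_i).$$
The *noise-averaged* loss $\gamma_q$ is the objective when noise is redrawn at each training step. The *sampled* loss $\hat\gamma$ freezes one noise draw per example. Both vanish at $s^*$.

BE assumes that the training error is negligible, whereas we keep it as a term in the bounds. BE's proof measures that error against $s^*$ rather than $\xi$. Our proofs cover that convention too: replace $\xi$ by $s^*$, so that $\rho=0$.

## 4. Embedding and Token Conditioning

**Embedding conditioning.** Suppose the true score is expressed as a function of $c=E(q)\in\mathbb R^d$. Following BE Equation (3), let $L_{\rm loc}$ be the largest ratio
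$$\frac{\sup_x\|s^*(x;q)-s^*(x;q')\|}{\|E(q)-E(q')\|},$$
where $q'\ne q$ is a query whose embedding is nearest to that of $q$. It is infinite if two embeddings coincide. BE Theorem A.1 asserts the existence of a family on which, for every encoder of diameter at most $D$, two queries with disjoint relevance sets lie within $O(Dm^{-1/(2d)})$ and $L_{\rm loc}=\Omega(m^{2/d})$. Theorem 1 proves both assertions.

**Token conditioning.** Now the queries are distinct sequences of length $L$ over a vocabulary $V$. Token embeddings are at least $\delta_{\rm tok}$ apart, and the network sees the matrix $C_q$ of token embeddings. BE Theorem A.3 concludes that $T=O(\log|\mathcal D|)$ samples suffice for a Lipschitz network, with accuracy and the other parameters held fixed. It rests on BE Equations (31) and (32), which give
$$\text{risk}\ \lesssim\ (L_\theta+L_{\max})^2\delta^2+\mathfrak R_T+\sqrt{\frac{\log N+\log(1/\eta)}T}.\tag{3}$$
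Here $L_\theta$ and $L_{\max}$ are Lipschitz constants, $\delta$ is the scale of the net, $\mathfrak R_T$ is a Rademacher complexity, and $\eta$ is the failure probability.

**What $T$ counts.** BE Equation (24) estimates the risk at each of the $N$ conditioning points from $T$ samples, so its proof counts samples per query. Its final step also treats $\mathfrak R_T$ as no larger in order than the last term of (3), without proof. Since the statement leaves these points open, we address each reading.

| Samples | Loss | Conclusion | Result |
|---|---|---|---|
| Per query | Noise-averaged | Logarithmic $T$, with no complexity assumption | Theorem 2 |
| Per query or total | Sampled and bounded | Inequality (3), hence logarithmic $T$ under BE's premise on $\mathfrak R_T$ | Theorem 3 |
| Total, with no premise on $\mathfrak R_T$ | Any | Logarithmic $T$ is false | Proposition 4 |

## 5. Discussion and Limitations

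**Why the proof is shorter.** For a fixed query, the noise-averaged training law differs from the true law only in four weights. Once these weights are nearly correct, one deterministic inequality handles every network. This replaces the net, the cells, both interpolations and the uniform convergence theorem. It also improves the rate from $T^{-1/2}$ to $T^{-1}$.

**What tokens contribute.** The risk bounds do not use the geometry of the conditioning. The role of tokens is to keep the true score Lipschitz with a constant independent of $m$, for documents of bounded diameter.

**Scope.** Like BE, we do not show that a particular architecture or optimizer attains small training loss. We do not treat BE's experiments or its extension to subsampled contexts.

## 6. Conclusion

At noise levels bounded away from zero, the embedding bound is a packing argument plus one coordinate of the score. The per-query token bound, for the noise-averaged loss, is a count of four documents. Without further assumptions, there is no logarithmic bound on the total number of samples.

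## References

Agarwal, M., Agrawal, V., Basu, S., Garg, A., and Shiragur, K. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494, 2026.

Anonymous. Beyond embeddings: On the geometry of probabilistic information retrieval via diffusion. Manuscript submitted to ICML, n.d.

Bangachev, K., Bresler, G., Kogan, J., and Polyanskiy, Y. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

Bartlett, P. L. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3, 2002.

Block, A., Mroueh, Y., and Rakhlin, A. Generative modeling with denoising auto-encoders and Langevin sampling. arXiv:2002.00107, 2020.

Efron, B. Tweedie's formula and selection bias. *JASA*, 106, 2011.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

Jayaram, R. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.

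Li, S., Chen, S., and Li, Q. A good score does not lead to a good generative model. arXiv:2401.04856, 2024.

Maurer, A. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016. arXiv:1605.00251.

McDiarmid, C. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

van de Geer, S. *Empirical Processes in M-Estimation*. Cambridge University Press, 2000.

Vincent, P. A connection between score matching and denoising autoencoders. *Neural Computation*, 23, 2011.

Weller, O., Boratko, M., Naim, I., and Lee, J. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025 (revised version).

## A. Proofs

### A.1. Lower Bound for Embedding Conditioning

**Theorem 1.** *Take one-hot documents and any fixed noise level $\sigma>0$. For every encoder $E$ into $\mathbb R^d$ whose image has diameter at most $D$:*

*(i) two queries with disjoint relevance sets satisfy $\|E(q)-E(q')\|\le9Dm^{-1/d}\le 9Dm^{-1/(2d)}$;*

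*(ii) $L_{\rm loc}\ge m^{2/d}/(36D\sigma^2)$.*

**Interpretation** For fixed $D$ and $\sigma$, bounded sensitivity requires $d=\Omega(\log|\mathcal D|)$.

**Proof**

1. **Packing.** Take $M\ge2$ queries, and let $\delta\le D$ be the least distance between their embeddings. The open balls of radius $\delta/2$ around these embeddings are disjoint and lie in one ball of radius $3D/2$. Comparing volumes gives $\delta\le3DM^{-1/d}$.

   Applied to the $\lfloor m/2\rfloor\ge m/3$ queries $\{1,2\},\{3,4\},\dots$, this proves (i). Applied to all $N\ge m^2/3$ queries, it shows that the closest pair $q,q'$ lies within $9Dm^{-2/d}$.

2. **One coordinate.** Choose $l\in\mathcal S_q\setminus\mathcal S_{q'}$. All documents are equally far from $x=0$, so the posterior there is uniform on the relevance set. By (1), coordinate $l$ of the score at $x=0$ equals $1/(4\sigma^2)$ under $q$ and $0$ under $q'$. Dividing by $9Dm^{-2/d}$ proves (ii). ∎

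**Remarks** If the score extends differentiably in $c$, the mean value theorem for coordinate $l$ gives the same lower bound on the Jacobian at some point between $E(q)$ and $E(q')$. This is the form used in BE's proof.

It matters that Step 2 allows overlapping relevance sets. BE Equation (10) claims a *disjoint* pair within $O(Dm^{-2/d})$, and this can fail. Fix $d$, take $m$ points of a grid with spacing of order $m^{-1/d}$ in the unit cube, and send $\{i,j\}$ to point number $\min(i,j)$. Disjoint queries then stay $\Omega(m^{-1/d})$ apart.

### A.2. Upper Bounds for Token Conditioning

#### A.2.1. LOGARITHMIC SAMPLE COMPLEXITY PER QUERY

**Theorem 2.** *Take arbitrary document vectors of diameter $U$, noise levels $\sigma_t\ge\sigma$, and distinct token sequences as in Section 4.*

*(i) The true score is a $U/(\sigma^2\delta_{\rm tok})$-Lipschitz function of $C_q$ in the Frobenius norm.*

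*(ii) Let $0<\eta<1$ and $\Lambda=\log(8N/\eta)$. For each query, draw $T\ge32\Lambda$ independent uniform documents from $\mathcal S_q$. With probability at least $1-\eta$, every network $s$ and every query $q$ satisfy*
$$R_q(s)\le4\gamma_q(s)+\frac{384\,\Lambda}{\sigma^2T}.\tag{4}$$

*Thus $T=\lceil\max\{32,\,768/(\sigma^2\epsilon)\}\,\Lambda\rceil$ draws per query give $R_q(s)\le\epsilon$ whenever $\gamma_q(s)\le\epsilon/8$.*

**Interpretation** We have $N\le|V|^L$ and $8N\le|\mathcal D|^2$. For fixed $\epsilon,\eta,\sigma$, the sample size is therefore both $O(L\log|V|)$ and $O(\log|\mathcal D|)$, as in BE Theorem A.3. The bound covers all networks, including Lipschitz cross-attention networks, and it can be averaged over any query distribution. For the family of Theorem 1, $U=\sqrt2$, so the constant in (i) does not depend on $m$.

**Proof** By (1), the scores of two queries differ by at most $U/\sigma^2$ at every $(x,t)$. Their sequences differ in some position, so $\|C_q-C_{q'}\|_F\ge\delta_{\rm tok}$. This proves (i). We turn to (ii).

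1. **Count the draws.** For $l\in\mathcal S_q$, let $r_q(l)$ be four times the fraction of the draws for $q$ that equal $l$. Put $\beta=\sqrt{8\Lambda/T}\le\frac12$. Hoeffding's inequality (1963) says that the mean of $T$ independent $[0,1]$-valued variables deviates from its expectation by more than $\lambda$ with probability at most $2e^{-2T\lambda^2}$. Take $\lambda=\beta/4$ and sum over the $4N$ pairs $(q,l)$. With probability at least $1-8Ne^{-\Lambda}=1-\eta$,
$$|r_q(l)-1|\le\beta\quad\text{for all }q\text{ and all }l\in\mathcal S_q.$$
Assume this event, and fix $q$ and $s$.

2. **Bound the residual.** Let $P$ be the orthogonal projection onto the span of the differences of the four relevant vectors. Its rank is at most $3$. By (1), $\rho=a_t(u_k-\sum_lw_lu_l)/\sigma_t^2$ lies in that span. Hence $\rho=P\xi-\mathbb E_q[P\xi\mid x,t]$, and
$$\mathbb E_q\|\rho\|^2\le\mathbb E_q\|P\xi\|^2\le3/\sigma^2.$$

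3. **Reweight.** Write $r=r_q(k)$, so that $\gamma_q(s)=\mathbb E_q[r\,g_s]$ by definition. Use (2), then $r\ge\frac12$ and $2\beta ab\le a^2/4+4\beta^2b^2$:
$$\begin{aligned}\gamma_q(s)&=\mathbb E_q\big[r\|\Delta\|^2\big]-2\,\mathbb E_q\big[(r-1)\langle\Delta,\rho\rangle\big]\\&\ge\tfrac12R_q(s)-2\beta\,\mathbb E_q\big[\|\Delta\|\,\|\rho\|\big]\\&\ge\tfrac14R_q(s)-4\beta^2\,\mathbb E_q\|\rho\|^2.\end{aligned}$$
Substituting Step 2 and $\beta^2=8\Lambda/T$ gives (4). ∎

#### A.2.2. THE ORIGINAL INEQUALITY FOR SAMPLED NOISE

When the noise is frozen, a network can equal $s^*$ at the training inputs and be arbitrary elsewhere. A complexity term is then unavoidable. For a class $\mathcal H$ of networks, define
$$\mathfrak R_T=\mathbb E\sup_{s\in\mathcal H}\frac1T\sum_{i=1}^T\langle\boldsymbol\zeta_i,s(x_i,t_i;q_i)\rangle,$$
where the $\boldsymbol\zeta_i$ are independent and uniform in $\{\pm1\}^n$. As usual, suprema are assumed measurable.

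**Theorem 3.** *Suppose $\|s-\xi\|\le B$ for all $s\in\mathcal H\cup\{s^*\}$. Draw $T$ independent samples, with queries from any distribution $\nu$. With probability at least $1-\eta$, every $s\in\mathcal H$ satisfies*
$$\mathbb E_{q\sim\nu}R_q(s)\le\hat\gamma(s)+4\sqrt2\,B\,\mathfrak R_T+B^2\sqrt{\frac{2\log(1/\eta)}T}.\tag{5}$$
*With $T$ samples per query, (5) holds for all queries simultaneously. In that case $\nu$ is the point mass at each query, and $\log(N/\eta)$ replaces $\log(1/\eta)$.*

**Interpretation** For negligible training loss, this is (3) without its first term. Under BE's premise that $\mathfrak R_T=O(\sqrt{\log|\mathcal D|/T})$, it gives $T=O(\log|\mathcal D|)$ for fixed $B,\epsilon,\eta$.

A bound on the loss is already implicit in (3). To see this, take the class consisting of one network, equal to $s^*$ except on a set of $x$ of tiny probability. It has $\mathfrak R_T=0$ and, with high probability, zero excess training loss, yet its risk can be arbitrarily large. Our hypothesis holds with $B=2/\sigma^2$ if $s=(a_tf-x)/\sigma_t^2$, where the documents and the values of the denoiser $f$ lie in the unit ball.

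**Proof** Let $Z=\sup_{s\in\mathcal H}(\mathbb Eg_s-\hat\gamma(s))$. By (2), it suffices to bound $Z$.

1. **Concentration.** McDiarmid's inequality (1989) concerns a function of $T$ independent variables that changes by at most $c$ when one variable changes. Such a function exceeds its mean by more than $c\sqrt{T\log(1/\eta)/2}$ with probability at most $\eta$. Since $|g_s|\le B^2$, it applies to $Z$ with $c=2B^2/T$. This gives the last term of (5).

2. **Symmetrization.** Write $g_{s,i}$ for the excess loss on sample $i$, and $g'_{s,i}$ for that on an independent copy. By Jensen's inequality and the symmetry of each pair, with independent uniform signs $\zeta_i$,
$$T\,\mathbb EZ\le\mathbb E\sup_s\sum_i\zeta_i(g'_{s,i}-g_{s,i})\le2\,\mathbb E\sup_s\sum_i\zeta_ig_{s,i}.$$

3. **Contraction.** Maurer's inequality (2016) states that, for $K$-Lipschitz functions $h_i:\mathbb R^n\to\mathbb R$ and vectors $v_i(s)$,
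$$\mathbb E\sup_s\sum_i\zeta_ih_i(v_i(s))\le\sqrt2K\,\mathbb E\sup_s\sum_i\langle\boldsymbol\zeta_i,v_i(s)\rangle.$$
Condition on the samples. Take $v_i(s)=s(x_i,t_i;q_i)$ and $h_i(v)=\min\{\|v-\xi_i\|,B\}^2-\|\rho_i\|^2$. Then $h_i(v_i(s))=g_{s,i}$ and $K=2B$, so $\mathbb EZ\le4\sqrt2B\,\mathfrak R_T$.

For the per-query statement, apply (5) to each query with failure probability $\eta/N$. ∎

### A.3. The Total Sample Size Is Not Logarithmic

This section is not used in the proofs above. It shows that the remaining reading of BE Theorem A.3 is false.

**Proposition 4.** *Take $m\ge16$, one-hot documents and fixed noise level $1$. Fix $N$ distinct token sequences, assigned to the queries by a bijection unknown to the learner. Any learner that sees $T\le N/2$ samples in total, with uniform queries, has expected average risk at least $1/72$ for some bijection.*

**Interpretation** The sequences may have logarithmic length, and every bijection gives a Lipschitz true score by Theorem 2(i). The bound applies to every learner, including one that outputs Lipschitz networks.

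It also excludes a guarantee of risk $\epsilon$ with probability $1-\eta$ when $\epsilon+2\eta<1/72$. Indeed, projecting $x+s$ onto the simplex never increases the risk and caps it at $2$.

**Proof**

1. **One field cannot serve two disjoint queries.** Let $q,q'$ be disjoint, and let $p_q,p_{q'}$ be the corresponding densities of $x$. Their posteriors are probability vectors on disjoint sets of size four. By (1), $\|s^*(x;q)-s^*(x;q')\|^2\ge\frac12$ for all $x$. Pairing off the mixture components gives $\int\min(p_q,p_{q'})\ge2\Phi(-1/\sqrt2)>\frac49$, where $\Phi$ is the standard normal distribution function. Hence every field $f(x)$ satisfies
$$R_q(f)+R_{q'}(f)\ge\int\min(p_q,p_{q'})\cdot\tfrac12\|s^*(x;q)-s^*(x;q')\|^2\,dx\ge\tfrac19.$$

2. **Half the sequences are unseen.** Choose the bijection uniformly at random. Condition on the samples, the queries behind them, and the learner's randomness. The query of each unseen sequence is then uniform on a set $W$ of at least $N/2$ queries.

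   A query intersects $2m-3$ queries, itself included. Two independent uniform elements of $W$ are therefore disjoint with probability at least $1-8/m\ge\frac12$. By Step 1, the learner's field for an unseen sequence has expected risk at least $\frac12\cdot\frac12\cdot\frac19=\frac1{36}$. At least half the sequences are unseen, so the expected average risk is at least $\frac1{72}$. Some bijection attains at least this mean. ∎
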